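# Tube Polytopes: The Shape of Prediction Regions Learned with the Tube Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

At its default shift parameter, the Tube loss of Anand, Bandyopadhyay and Chandra is the pinball loss of the larger of two signed residuals. In this form it applies to responses in $\mathbb R^d$, with $k$ half-spaces in place of the two interval bounds, and each facet of the learned region is calibrated exactly. This paper asks which shape the loss selects when $k$ is unlimited, so that every convex set is available.

For a standard Gaussian response in any dimension $d\ge2$ and every sufficiently small miscoverage level $\alpha$, we prove that the optimal region is not the ball. Every optimal region is a polytope with $\Theta_d\big((\log\frac1\alpha)^{(d-1)/4}\big)$ facets, and its volume is asymptotically minimal.

In the plane, neither symmetry nor a small $\alpha$ is needed. For every positive $C^1$ density with Gaussian tails, each optimal region is a polygon. The number of edges meeting a given disc has an explicit bound, which also holds at local minima. We show that no such bound exists when $d\ge3$.

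## 1 Introduction

Many forecasting problems have a vector response. A grid operator, for instance, must plan for tomorrow's wind output and demand together, and two separate 90% prediction intervals (PIs) do not describe their joint uncertainty. The operator needs a **prediction region** $K\subset\mathbb R^d$ with $P(Y\in K)=1-\alpha$.

For a scalar response, Anand et al. (2026) learn both bounds of a PI $[\mu_1,\mu_2]$ by minimizing their **Tube loss**. At the default shift $r=1/2$, the four cases in its definition collapse to

$$\rho\big(\max\{y-\mu_2,\ \mu_1-y\}\big),\qquad \rho(t)=t_+-\alpha t. \tag{1}$$

They leave vector responses to future work. Formula (1) suggests replacing the two half-lines by $k$ half-spaces:

$$\rho\Big(\max_{j\le k}\,(u_j\cdot y-b_j)\Big),\qquad |u_j|=1. \tag{2}$$

This raises a question with no counterpart on the line, where there are only two directions. *What shape does the Tube loss select as $k$ grows?* For a standard Gaussian response, one might expect finer and finer polytopes converging to a ball.

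We show that the refinement stops. Beyond some finite $k$, neither more half-spaces nor a curved boundary can reduce the risk. For the standard Gaussian at high confidence levels, we prove this in every dimension and find the order of the critical $k$. In the plane we prove it for general densities with Gaussian tails, at every level.

All results concern the population risk. They therefore apply to regression with an unrestricted function class, by taking $Y$ to have the conditional law of the response given the input.

Section 2 discusses earlier work. Section 3 defines the problem and states the results, Section 4 gives a numerical illustration, and Section 5 lists open questions. The main proofs are in the appendices.

## 2 Related Work

### 2.1 Learned prediction regions

Braun et al. (2025) learn multivariate regions by minimizing volume within parametric families. Chen et al. (2026) learn polyhedral sets for robust optimization, with a pinball term that relaxes the coverage constraint. In these methods the family of shapes is chosen in advance. Here all convex sets compete, and the polytope is chosen by the loss.

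### 2.2 Polygons as optimal shapes

Polygonal minimizers among planar convex sets were found by Lachand-Robert and Peletier (2001) and Crouzeix (2005). Lamboley and Novruzi (2009) and Lamboley et al. (2012) proved general theorems of this kind for functionals with a suitably negative second variation. Our planar proof uses their idea of a localized perturbation, and Crouzeix's idea of first optimizing over $k$-gons. The second variation of the Tube risk, which has a kink along the boundary and another between neighbouring facets, is estimated here.

Much less is known in higher dimensions. Bucur et al. (2012) show that minimizers of locally concave functionals cannot have positive Gauss curvature, which does not make them polytopes. Fattah et al. (2025) note that higher-dimensional versions of the planar results are still unavailable. Proposition 1 obtains polytopes in every dimension, with the sharp order for the number of facets, by a different argument.

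Proposition 3 rests on the abundance of extremal convex functions of two variables, a phenomenon known from Shephard (1964) and Johansen (1974). We prove the version that we need.

### 2.3 Principal curves and quantization

The Tube risk is a weighted mean distance to the boundary of the region. The instability of curved boundaries is thus akin to the theorem of Duchamp and Stuetzle (1996) that principal curves are saddle points. The Gaussian problem also resembles entropy-constrained quantization, where optimal codebooks can be finite (György et al., 2003). Our proofs use neither result.

## 3 Region Estimation Using the Tube Loss

First, we define the problem for unlimited $k$ and establish its coverage. Second, we treat Gaussian responses in every dimension. Third, we treat general densities in the plane. Finally, we show that the planar bound has no analogue in higher dimensions.

### 3.1 The loss over all convex regions

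Let $\alpha\in(0,1)$, and let $Y$ have a density $f$ on $\mathbb R^d$ with $E|Y|<\infty$. Let $\mathcal G_k$ be the set of **polyhedral scores**

$$g=\max_j A_j,\qquad A_j(y)=u_j\cdot y-b_j,\qquad |u_j|=1,$$

with at most $k$ terms. We always write $g$ with distinct normals $u_j$. The **cell** $C_j=\{A_j=g\}$ is convex and has interior points. If $y\in C_j$, then $y+su_j$ lies in the interior of $C_j$ for every $s>0$.

Each $\mathcal G_k$ is closed under locally uniform convergence. Let $\mathcal G$ be the closure of $\bigcup_k\mathcal G_k$. Its members are convex and 1-Lipschitz, and have a subgradient of norm one at every point. It contains the signed distance function of every nonempty closed convex set other than $\mathbb R^d$. Put

$$K(g)=\{g\le0\},\qquad R(g)=E\rho(g(Y)),\qquad R_k=\inf_{\mathcal G_k}R,\qquad R_\infty=\inf_{\mathcal G}R.$$

A score is **optimal** if it minimizes $R$ over $\mathcal G$. A polyhedral score is **locally optimal** if it is a local minimum of $R$ in its own parameters $(u_j,b_j)$.

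### 3.2 Existence and coverage

Part (iii) of the next lemma extends the two one-sided coverage identities in Lemma 1 of Anand et al. (2026), at $r=1/2$, to every facet.

**Lemma 1.**

(i) *The infima $R_k$ and $R_\infty$ are attained, and $R_k\downarrow R_\infty$. As $k\to\infty$, minimizers over $\mathcal G_k$ have a subsequence converging to an optimal score. So do optimal scores for densities $f_n$ with $\int(1+|y|)|f_n-f|\to0$.*

(ii) *Every optimal score satisfies $P(Y\in K(g))=1-\alpha$.*

(iii) *If $f>0$ and $g$ is locally optimal, then each $A_j$ defines a facet of $K(g)$, and $P(Y\in K(g)\mid Y\in C_j)=1-\alpha$.*

*Proof.* We have $R(g)\ge\min(\alpha,1-\alpha)(|g(0)|-E|Y|)$. Part (i) follows by the Arzelà–Ascoli theorem and dominated convergence.

Since $|\nabla g|=1$ almost everywhere, the level sets of $g$ are null. The derivative of $R(g+s)$ at $s=0$ is therefore $P(g(Y)>0)-\alpha$, which gives (ii).

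Likewise $\partial R/\partial b_j=-E[\mathbf 1_{g>0}-\alpha;\,Y\in C_j]$, which gives the identity in (iii). In particular, $C_j$ contains a point where $g<0$. Moving from it along $u_j$, we reach a boundary point of $K(g)$ at which only $A_j$ vanishes. ∎

### 3.3 Gaussian responses in every dimension

Let $B_\alpha$ be the centred ball of standard Gaussian probability $1-\alpha$. It has the least volume among all sets of that probability.

**Proposition 1.** *For every $d\ge2$ there are constants $\alpha_0,c,C>0$ such that the following holds when $Y\sim N(0,I_d)$ and $\alpha\le\alpha_0$. Every optimal score $g$ is polyhedral, and $K(g)$ is a polytope whose number of facets $n$ satisfies*

$$c\Big(\log\frac1\alpha\Big)^{(d-1)/4}\le n\le C\Big(\log\frac1\alpha\Big)^{(d-1)/4}.$$

*Moreover, $\operatorname{vol}K(g)\le\big(1+C/\sqrt{\log(1/\alpha)}\big)\operatorname{vol}B_\alpha$.*

Thus $R_k$ becomes exactly constant at a value of $k$ of this order. Appendix A contains the proof.

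The exponent can be guessed as follows. Let the normals have spacing $\theta$, and let the facets lie at distance $\lambda\approx\sqrt{2\log(1/\alpha)}$ from the origin. Halving the spacing aligns a typical point better with its nearest facet, which reduces its depth by about $\theta^2$. To keep the coverage, the facets must also move outward by about $1/\lambda$. The two effects balance at $\theta\asymp\lambda^{-1/2}$.

### 3.4 General bivariate responses

Consider positive $C^1$ densities that satisfy

$$f(y)+|\nabla f(y)|\le B(1+|y|)^{-d-3}\ \text{ on }\mathbb R^d,\qquad f\ge\beta\ \text{ on }D=\{|y|\le a\}. \tag{3}$$

We say that $f$ has **Gaussian tails** if $\log f(y)+\frac12y^\top\Sigma^{-1}y$ is Lipschitz for some positive definite $\Sigma$. This covers any bounded random vector plus independent nondegenerate Gaussian noise. It implies (3) for every $a$, with suitable $B$ and $\beta>0$. Put

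$$\kappa=\frac{\beta}{2B},\qquad \bar\ell=\kappa\sqrt{\frac{1-\alpha}6},\qquad\bar\theta=\frac{\kappa^4}{2(2+a)^5},\qquad N(B)=\frac{4\pi(a+1)}{\bar\ell}+\frac{6\pi}{\bar\theta}.$$

**Proposition 2.** *Let $d=2$ and $\alpha\in(0,1)$, and assume (3).*

(i) *The region of any locally optimal polyhedral score has at most $N(B)$ edges meeting $D$.*

(ii) *The region of any optimal score agrees in $D$, up to a null set, with an intersection of at most $N(2B)$ half-planes.*

(iii) *If $f$ has Gaussian tails, then every optimal score is polyhedral and its region is a bounded polygon.*

Appendix B contains the proof.

### 3.5 No uniform bound in higher dimensions

The bound in Proposition 2(i) depends on the density only through the constants in (3). This fails for $d\ge3$, even at global minima.

**Proposition 3.** *Let $d\ge3$ and $\alpha\in(0,1)$. There are $a,B,\beta>0$ with the following property. For every $N$ there is a $C^\infty$ density with Gaussian tails, satisfying (3), such that $R_N>R_\infty$ and, for all large $k$, the region of every minimizer over $\mathcal G_k$ has more than $N$ facets meeting $D$.*

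Appendix C contains the proof.

## 4 A Numerical Illustration

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and let $Y\sim N(0,I_2)$. The disc $B_\alpha$ has radius $s=\sqrt{2\log(1/\alpha)}$ and risk $\sqrt{2\pi}\,\bar\Phi(s)+\alpha(s-\sqrt{\pi/2})$.

Now take $k$ equally spaced normals with a common offset $b$, where $\bar\Phi(b)=\alpha/k$. Bounding $g_+$ by $\sum_j(A_j)_+$ gives

$$R_k\le k\varphi(b)-\alpha\sqrt{\pi/2}\;\frac{\sin(\pi/k)}{\pi/k}.$$

At $\alpha=0.1$ these formulas give the following values.

| Region | Disc | Slab | Square | Equilateral triangle |
|---|---|---|---|---|
| Tube risk | $0.129$ | $0.126$ | $\le0.121$ | $\le0.120$ |

So the effect is visible at an ordinary confidence level, where a triangle beats the disc by more than 7%. We do not claim that this triangle is optimal.

## 5 Future Works

Proposition 1 requires $\alpha\le\alpha_0(d)$, and our proof gives no useful value of $\alpha_0$. For $d\ge3$ it is open whether the Gaussian optimum is a polytope at every level. Proposition 3 uses a different density for each $N$, and we do not know whether a single positive smooth density can force infinitely many facets in a bounded set. The number of facets of an empirical risk minimizer also remains to be studied.

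## Appendix A: Proof of Proposition 1

Put $m=d-1$, define $\lambda$ by $\bar\Phi(\lambda)=2\alpha$, and let $L=\log\lambda$. Then $\lambda^2\sim2\log(1/\alpha)$. Positive constants $c,C$ depend only on $d$, and $\lambda$ is taken sufficiently large.

For a polyhedral score, let $p_j=P(Y\in C_j)$ and $\theta_{ij}=|u_i-u_j|$, and let $y_j$ be the point of $C_j$ nearest the origin. When $j$ is fixed we write $y=tu_j+z$ with $z\perp u_j$, and $Z$ for the corresponding component of $Y$. Let $\langle y\rangle=\max(1,|y|)$.

We use the standard bounds $x\le\varphi(x)/\bar\Phi(x)\le x+1$ and $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. Also, if $W$ is closed and convex with interior points, and $y_0$ is its point nearest the origin, then

$$E\big[|Y-y_0|^2\mid Y\in W\big]\le d. \tag{4}$$

Indeed, the probability of $y_0+s(W-y_0)$ increases with $s$. Its derivative at $s=1$ is $E[d-Y\cdot(Y-y_0);W]$, and $y_0\cdot(y-y_0)\ge0$ on $W$.

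Finally, adding a half-space $A$ to any score $g$ gives

$$R_\infty\le R(\max(g,A))\le R(g)+EA_+-\alpha E(A-g)_+. \tag{5}$$

**Lemma 2.** *Let $b\le\min_jb_j$. Suppose that for each unit vector $e$ some $i$ satisfies $\frac12|u_i-e|^2+b_i-b\le h$. Then*

$$|y|-b-h\langle y\rangle\le g(y)\le|y|-b, \tag{6}$$

$$(|y|-t)+(b_j-b)\le h\langle y\rangle\quad\text{and}\quad|z|\le\sqrt{2h}\,\langle y\rangle\quad\text{on }C_j. \tag{7}$$

*With $\varrho=\max_j\langle y_j\rangle$, both $|b_i-b_j|$ and $E[A_j-A_i\mid C_j]$ are at most $C\varrho(\sqrt h\,\theta_{ij}+\theta_{ij}^2)$.*

*Proof.* For $s\ge0$ we have $g(se)=s-b-\min_i(\frac s2|u_i-e|^2+b_i-b)$, which gives (6). Since $g=t-b_j$ on $C_j$ and $|z|^2\le2|y|(|y|-t)$, (7) follows.

Next, $(u_j-u_i)\cdot y$ differs from $\theta_{ij}^2t/2$ by at most $\theta_{ij}|z|$. On $C_j$ it is therefore at most $(\theta_{ij}^2+\sqrt{2h}\,\theta_{ij})\langle y\rangle$. At $y_j$ it is at least $b_j-b_i$, and exchanging $i$ and $j$ bounds $|b_i-b_j|$. The last claim follows because $E[\langle Y\rangle\mid C_j]\le C\varrho$ by (4). ∎

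**Step 0: Reduction to polyhedral scores.** Fix an optimal score $g^*$. We use a penalty in the manner of Ekeland (1974). Let $g$ minimize $R(g)+\frac\alpha2E|g-g^*|$ over $\mathcal G_k$. As $k\to\infty$ this minimum tends to $R_\infty$, so $R(g)\to R_\infty$ and $g\to g^*$ locally uniformly. Take $k$ so large that $R(g)\le R_\infty+\alpha\lambda^{-d-1}$. By the triangle inequality,

$$R(g')\ge R(g)-\tfrac\alpha2E|g'-g|\qquad(g'\in\mathcal G_k). \tag{8}$$

Apply (8) to infinitesimal changes of $b_j$, and to infinitesimal rotations of $u_j$ towards a unit vector $e\perp u_j$. For $\xi=1$ and for $\xi=e\cdot Y$, this gives

$$\big|E[(\mathbf 1_{g>0}-\alpha)\xi\mid C_j]\big|\le\tfrac\alpha2E\big[|\xi|\mid C_j\big].$$

Hence

$$\tfrac\alpha2\le P(g>0\mid C_j)\le\tfrac{3\alpha}2,\qquad\big|E[e\cdot Y\mid C_j,\,g>0]\big|\le3E\big[|Z|\mid C_j\big]. \tag{9}$$

In particular $\bar\Phi(b_j)\le P(g>0)\le2\alpha$, so $b_j\ge\lambda$.

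**Step 1: The cells are narrow.** For a unit vector $e$, let $A(y)=e\cdot y-\lambda-(d+1)L/\lambda$. Then $EA_+\le\alpha\lambda^{-d-1}$, so (5) gives $E(A-g)_+\le2\lambda^{-d-1}$.

The function $A-g$ is 2-Lipschitz. If $(A-g)(e)\ge v$ with $0<v\le1$, then $E(A-g)_+\ge cv^{d+1}$. Thus $(A-g)(e)\le C/\lambda$. Taking $i$ to be active at $e$, we see that Lemma 2 applies with $b=\lambda$ and $h=CL/\lambda$.

**Step 2: Every cell comes near the origin.** Suppose that $s=|y_j|\ge1$. By (7), $b_j\le\lambda+hs$, and $t\ge s/2$ on $C_j$. Each line parallel to $u_j$ meets $C_j$ in a half-line $\{t\ge T\}$ with $T\ge s/2$. By (9),

$$2\alpha\ge P(g>0\mid C_j)\ge\min\{1,\bar\Phi(b_j)/\bar\Phi(s/2)\}.$$

It follows that

$$e^{-s^2/8}\ge\bar\Phi(\lambda+hs)/\bar\Phi(\lambda)\ge e^{-hs(\lambda+1)-h^2s^2/2},$$

so $s\le CL$. With $\varepsilon=CL^{3/2}\lambda^{-1/2}$, Lemma 2 and (4) now give

$$b_j\le\lambda+1,\qquad|z(y_j)|\le\varepsilon,\qquad E\big[|Z|\mid C_j\big]\le\varepsilon.$$

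Both $|b_i-b_j|$ and $E[A_j-A_i\mid C_j]$ are at most $\Delta(\theta_{ij})$, where $\Delta(\theta)=\varepsilon\theta+CL\theta^2$. Consequently, whenever $t\ge\lambda$,

$$A_j-A_l\ge\tfrac12\theta_{jl}^2t-\theta_{jl}|z|-\Delta(\theta_{jl})\ge\theta_{jl}\big(\tfrac14\lambda\theta_{jl}-|z|-\varepsilon\big). \tag{10}$$

**Step 3: There is a gap in the distances between normals.** Suppose that $\theta=\theta_{ij}\ge1/\lambda$. Let $S=\{l:\theta_{jl}<1/\lambda\}$, and delete these half-spaces to obtain $g'=\max_{l\notin S}A_l\ge A_i$. By (8),

$$E(g_+-g'_+)\le2\alpha E(g-g'). \tag{11}$$

Consider the event $\{\frac1{16\lambda}\le t-b_j\le\frac1{8\lambda},\ |z|\le\frac1{16}\}$, which has probability at least $c\bar\Phi(b_j)$. On it $g\ge1/(16\lambda)$, while $g'\le0$ by (10). The left side of (11) is therefore at least $c\bar\Phi(b_j)/\lambda$.

For $l\in S$ we have $\theta_{il}\le2\theta$, and $g-g'\le A_l-A_i$ on $C_l$. Outside these cells $g=g'$. Using (9),

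$$\alpha E(g-g')\le\Delta(2\theta)\sum_{l\in S}\alpha p_l\le2\Delta(2\theta)\,P\Big(\max_{l\in S}A_l>0\Big). \tag{12}$$

Each $l\in S$ satisfies $A_l\le t_+-b_j+(1+|z|)/\lambda$. For a standard normal $T$ and $x\ge0$, the tail bounds give $P(T_+>b_j-x)\le2\bar\Phi(b_j)e^{(b_j+1)x}$. The last probability in (12) is thus at most $2\bar\Phi(b_j)Ee^{2(1+|Z|)}\le C\bar\Phi(b_j)$.

Now (11) yields $\Delta(2\theta)\ge c/\lambda$. Hence no distance $\theta_{ij}$ lies in $[1/\lambda,\theta_*)$, where $\theta_*=c\lambda^{-1/2}L^{-3/2}$. Note that $\lambda\theta_*\to\infty$.

**Step 4: No two normals are within $1/\lambda$.** Suppose otherwise, and choose $i\ne j$ with $\theta=\theta_{ij}$ maximal subject to $\theta<1/\lambda$. Define $S$ as in Step 3. Every $l\in S$ has $\theta_{il}<2/\lambda<\theta_*$. By Step 3 and maximality, $\theta_{il}\le\theta$.

Write $u_i=u_j\cos\vartheta-e\sin\vartheta$, where $e\perp u_j$ is a unit vector and $\sin\vartheta\ge\theta/2$. For $l\in S$, the inequality $u_l\cdot u_i\ge\cos\vartheta$ implies $u_l\cdot e\le0$. Put

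$$W=C_j\cap\{t\ge b_j\},\qquad W'=\{t\ge b_j,\ A_j\ge A_l\text{ for all }l\in S\}.$$

By (10), $W'\cap\{|z|\le\lambda\theta_*/8\}\subset W\subset W'$.

The set $W'$ contains $b_ju_j+z(y_j)$. Its point nearest the origin therefore has squared norm at most $b_j^2+\varepsilon^2$, and so lies within $\varepsilon$ of $b_ju_j$. By (4), $E[|Y-b_ju_j|^2\mid W']\le C$. As $\lambda\to\infty$, uniformly in $g$, this gives

$$P(W\mid W')\to1,\qquad P(t\le2\lambda\mid W')\to1,\qquad E[e\cdot Y\mid W']=E[e\cdot Y\mid W]+o(1)=o(1).$$

The last equality uses (9).

On the other hand, $W'+se\subset W'$ for $s\ge0$. Given the coordinates orthogonal to $e$, the variable $e\cdot Y$ on $W'$ is therefore a standard normal conditioned to exceed some $x_0$. Its conditional mean $\varphi(x_0)/\bar\Phi(x_0)$ is positive and increases with $x_0$. When $t\le2\lambda$, the constraint $A_j\ge A_i$ gives

$$x_0\ge-\frac{\theta^2t/2+\Delta(\theta)}{\sin\vartheta}\ge-3.$$

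Hence $E[e\cdot Y\mid W']\ge\varphi(3)/2$, a contradiction.

The normals are thus $\theta_*$-separated, so $g\in\mathcal G_N$ for some $N$ independent of $k$. Since $\mathcal G_N$ is closed, $g^*\in\mathcal G_N$. For $k\ge N$ the score of Step 0 is then $g^*$ itself. From now on $g=g^*$.

**Step 5: The number of facets.** By (10), $C_j\supset\{t\ge b_j,\ |z|\le\lambda\theta_*/8\}$. Lemma 1(iii) gives $\bar\Phi(b_j)/2\le\alpha p_j\le\bar\Phi(b_j)$. We apply Lemma 2 again, this time with

$$b=\min_jb_j,\qquad h=\max_{|e|=1}H(e),\qquad H(e)=\min_j\big(\tfrac12|u_j-e|^2+b_j-b\big).$$

By Step 1, $0<h\le CL/\lambda$. Put $x=\lambda h$ and $p=\bar\Phi(b)/\alpha$.

By (7), $|z|\le C\sqrt h(1+|t|)$ on $C_j$, where the Gaussian density is at most $Ce^{-|y_j|^2/4-t^2/4}$. Also $b_j-b\le h\langle y_j\rangle$. Therefore

$$\tfrac12p\,e^{-2x\langle y_j\rangle}\le p_j\le Ch^{m/2}e^{-|y_j|^2/4}. \tag{13}$$

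A facet with $b_j=b$ has $p_j\ge p/2$, so $p\le Ch^{m/2}$.

Choose $e$ with $H(e)=h$, and let $A(y)=e\cdot y-b$. The function $\sqrt H$ is $2^{-1/2}$-Lipschitz. So if $y=se'$ with $1\le s\le2$, $|e'|=1$ and $|e'-e|\le\sqrt h/10$, then

$$g(y)\le s-b-h/2,\qquad A(y)\ge s-b-h/100.$$

Thus $E(A-g)_+\ge ch^{1+m/2}$, while $EA_+\le\alpha p/\lambda$. Since $R(g)=R_\infty$, (5) gives $p\ge cxh^{m/2}$. It follows that $x\le C$, and then (13) gives

$$\varrho\le C\big(1+\sqrt{\log_+(1/x)}\big). \tag{14}$$

Repeat Step 3, using the new bound from Lemma 2 in place of $\Delta(2\theta)$ in (12). We obtain

$$\varrho\big(\sqrt h\,\theta_{ij}+\theta_{ij}^2\big)\ge c/\lambda\qquad\text{for all }i\ne j. \tag{15}$$

The closed caps of radius $\sqrt{2h}$ about the normals cover the sphere, which is connected. Hence some pair has $\theta_{ij}\le2\sqrt{2h}$, and (15) gives $\varrho x\ge c$. Together with (14), this forces $x\ge c$ and $\varrho\le C$.

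So $h\asymp1/\lambda$. The normals are $C\lambda^{-1/2}$-dense in the sphere, and by (15) they are $c\lambda^{-1/2}$-separated. Their number is therefore of order $\lambda^{m/2}\asymp(\log\frac1\alpha)^{(d-1)/4}$. Each defines a facet by Lemma 1(iii).

Finally, (6) places $K(g)$ between the centred balls of radii $b$ and $b/(1-h)$. The inner ball has probability at most $1-\alpha$, so it lies in $B_\alpha$. This gives boundedness and the volume bound. ∎

## Appendix B: Proof of Proposition 2

### B.1 Two short edges cannot be nearly collinear with their neighbours

Let $|v|\le a+\kappa$, so that $f(v)\ge\beta/2=B\kappa$. For a unit vector $u$ we have $f(v+\tau u)\ge f(v)-B\tau$. Hence

$$(1-\alpha)\int_0^\infty\tau f(v+\tau u)\,d\tau\ge(1-\alpha)\frac{f(v)^3}{6B^2}\ge\bar\ell^{\,2}f(v). \tag{16}$$

Likewise $M(v,u):=\int_0^\infty\tau^2f(v+\tau u)\,d\tau\ge B\kappa^4/12$. By (3), the derivative of $M$ in the angle of $u$ is at most $B(2+a)^5/4$ in absolute value. Therefore

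$$M(v,u)\le2M(v,u')\quad\text{when the angle between }u\text{ and }u'\text{ is at most }\bar\theta/2. \tag{17}$$

**Lemma 3.** *Let $g$ be locally optimal. Suppose that $E_1=[v_0,v_1]$ and $E_2=[v_1,v_2]$ are consecutive edges of $K(g)$ in $\{|y|\le a+\kappa\}$, with lengths $\ell_1,\ell_2\le\bar\ell$. Then one of the turning angles $\theta_0,\theta_1,\theta_2$ at $v_0,v_1,v_2$ exceeds $\bar\theta$.*

*Proof.* Suppose not. Number the edges counterclockwise, so that $E_i$ and $E_{i+1}$ meet at $v_i$. Let $n_i$ be the unit bisector of $u_i$ and $u_{i+1}$, and put

$$w_i=\tfrac12(1-\alpha)\sin(\theta_i/2)\,M(v_i,n_i).$$

Set $\gamma_1=1/\ell_1$, $\gamma_2=-1/\ell_2$, and $\gamma_j=0$ for all other $j$. Rotate line 1 about $v_0$ and line 2 about $v_2$:

$$A_j^s=\cos(s\gamma_j)A_j+\sin(s\gamma_j)z_j,\qquad z_1=u_1^\perp\cdot(y-v_0),\quad z_2=u_2^\perp\cdot(y-v_2).$$

Here $u^\perp$ is $u$ turned counterclockwise by a right angle. Let $g_s=\max_jA_j^s$, and let $h_s$ equal $A_j^s$ on $C_j$. Since $g_s\ge h_s$,

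$$\rho(g_s)\le\rho(h_s)+(1-\alpha)(g_s-h_s)\mathbf 1_{g_s>0}. \tag{18}$$

*The first term of (18).* On $C_j$,

$$\rho(h_s)+\rho(h_{-s})=2\cos(s\gamma_j)\rho(A_j)+\big(|z_j\sin(s\gamma_j)|-|A_j|\cos(s\gamma_j)\big)_+.$$

For $j=1,2$, the inequalities $A_j\ge A_{j\pm1}$ keep the tangential coordinate within $|A_j|$ of its range on $E_j$. So the last term is supported within $O(s)$ of $E_j$. Integrating first in the normal direction gives

$$\limsup_{s\to0}\frac{E\rho(h_s)+E\rho(h_{-s})-2R(g)}{s^2}\le\sum_{j=1,2}\gamma_j^2\Big(\int_{E_j}z_j^2f-\int_{C_j}\rho(g)f\Big). \tag{19}$$

For $j=1,2$ let

$$W_j=\{A_j\ge0,\ A_j\ge A_{j\pm1}\}=E_j+\operatorname{cone}(n_{j-1},n_j).$$

If $l\notin\{j-1,j,j+1\}$, then $A_j>A_l$ on $E_j$, and $(u_j-u_l)\cdot n>0$ for both bisectors $n$. Hence $A_j>A_l$ on $W_j$, and $W_j\subset C_j$.

The set $W_j$ consists of a half-strip over $E_j$ and two wedges. By (16), the half-strip contributes strictly more than $\int_{E_j}z_j^2f$ to $\int\rho(g)f$. By polar coordinates and (17), the wedge at $v_i$ contributes at least $w_i$. So the right side of (19) is strictly less than

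$$-\sum_{i=0}^2(\gamma_i^2+\gamma_{i+1}^2)w_i. \tag{20}$$

*The second term of (18).* For $j,l$ as above, $(g-A_j)+(g-A_l)+g_-$ vanishes nowhere. Its homogeneous version, with all offsets set to zero, vanishes only at the origin. It is therefore at least $c(1+|y|)$ for some $c>0$ depending on $g$. The perturbation changes each $A_l$ by $O(|s|(1+|y|))$. For small $s$, the maximizing index on $\{g_s>0\}$ can thus change only between $i$ and $i+1$, with $i\in\{0,1,2\}$.

Fix such an $i$ and write $y=v_i+\tau n_i+qn_i^\perp$. Then $A_{i+1}^s-A_i^s=\sigma_sq+\zeta_s(\tau)$, where

$$\sigma_s\to2\sin(\theta_i/2),\qquad\zeta_s(\tau)=-s(\gamma_i+\gamma_{i+1})\,\tau\sin(\theta_i/2)+O\big(s^2(1+|\tau|)\big).$$

There is no constant term of order $s$, by the choice of $\gamma_1$ and $\gamma_2$.

The index changes only when $q$ lies between $0$ and $-\zeta_s/\sigma_s$, and then $g_s-h_s=|\sigma_sq+\zeta_s|$. The integral of this expression over that range of $q$ is $\zeta_s^2/(2\sigma_s)$. The condition $g_s>0$ forces $\tau\ge-O(|s|)$. By (3) and dominated convergence, the second term of (18), summed over $\pm s$, has expectation at most

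$$s^2\sum_{i=0}^2(\gamma_i+\gamma_{i+1})^2w_i+o(s^2).$$

Since $\gamma_i\gamma_{i+1}\le0$, comparison with (20) gives $R(g_s)+R(g_{-s})<2R(g)$ for small $s\ne0$. This contradicts local optimality. ∎

### B.2 Proof of (i)

Call an edge long if its length exceeds $\bar\ell$. By Lemma 3, if an edge meets $D$, then it is long, or its successor is long, or one of their three vertices has turning angle above $\bar\theta$.

Each long edge arising in this way has length at least $\bar\ell$ inside $\{|y|\le a+1\}$. The boundary of $K(g)$ has length at most $2\pi(a+1)$ there, and each long edge is counted at most twice. At most $2\pi/\bar\theta$ vertices have turning angle above $\bar\theta$, and each is counted at most three times. This gives the bound $N(B)$.

### B.3 Proof of (ii)

Let $\mathcal N$ be the set of scores whose region agrees almost everywhere in $D$ with an intersection of at most $N(2B)$ half-planes. It is closed, because $\{g=0\}$ is null and the half-planes have convergent subsequences on $D$.

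Let $g^*$ be optimal and $K^*=K(g^*)$. Choose $x_1,\dots,x_n\in\partial K^*$. Let $\chi$ be a sum of smooth nonnegative bumps of unit mass and radius $\delta$, centred at these points. For small $\eta>0$, the function $f+\eta\chi$ satisfies (3) with $2B$. Normalizing it changes neither its minimizers nor $\kappa$. By (i) and Lemma 1(i), it has an optimal score $g_\eta\in\mathcal N$.

Comparison with $g^*$ gives $\int\rho(g_\eta)\chi\le\int\rho(g^*)\chi\le n\delta$. Let $\eta\to0$, then let $\delta\to0$, and then let the points $x_i$ become dense in $\partial K^*$. We obtain an optimal score $\tilde g\in\mathcal N$ for $f$ that vanishes on $\partial K^*$.

If $K^*$ is a half-plane, there is nothing to prove. Otherwise $K^*$ is the convex hull of its boundary, so $K^*\subset K(\tilde g)$. Both sets have probability $1-\alpha$, so they agree almost everywhere.

### B.4 Proof of (iii)

Suppose that $K^*$ is unbounded. The convex function $g^*$ is negative somewhere and does not increase along a recession direction of $K^*$. So for some $\eta>0$ there are arbitrarily distant points $x$ with $g^*(x)\le-3\eta$. Put

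$$u=\Sigma^{-1}x/|\Sigma^{-1}x|,\qquad A(y)=u\cdot(y-x)-\eta.$$

The tail assumption gives, uniformly in $x$ and $w$,

$$f(x+w)=f(x)\exp\big(-|\Sigma^{-1}x|\,u\cdot w-\tfrac12w^\top\Sigma^{-1}w+O(|w|)\big).$$

Replacing $g^*$ by $\max(g^*,A)$ raises the loss by at most $A_+$ at every point, and $EA_+=o(f(x))$ as $|x|\to\infty$. On the half-disc $\{|w|\le\eta/2,\ u\cdot w\le0\}$ it lowers the loss by at least $\alpha\eta$. That half-disc has probability at least $cf(x)$, which contradicts optimality.

So $K^*$ is bounded, and by (ii) with a large $a$ it is a polygon. Let $g_0$ be the polyhedral score formed from its edges. At an interior point of an edge, the unit subgradient of $g^*$ must be the outer normal, so $g^*\ge g_0$.

Every affine minorant of $g^*$ with unit slope is nonpositive on $K^*$. Hence $g^*\le-\operatorname{dist}(\cdot,\partial K^*)=g_0$ on $K^*$. Outside $K^*$ we have $g^*\ge g_0>0$, and optimality forces equality. ∎

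## Appendix C: Proof of Proposition 3

We first construct a density for which a slab is optimal. We then perturb it in a direction from which only a score with many pieces can profit. Densities are normalized at the end.

### C.1 A test for many pieces

Let $\mathcal P_N$ be the set of maxima of at most $N$ affine functions on $\mathbb R^2$. We may assume $N\ge2$.

**Lemma 4.** *There are a finitely supported signed measure $\nu$ on $\mathbb R^2$ and a function $\psi^*\in\mathcal P_{N+1}$ such that $\int\psi\,d\nu\ge0$ for all $\psi\in\mathcal P_N$, while $\int\psi^*d\nu<0$.*

*Proof.* In a regular hexagonal tiling, take distinct hexagons $H_1,\dots,H_{N+1}$ such that any three consecutive ones share a vertex. Let $x_i$ be their centres, and put $\ell_i^*(z)=x_i\cdot z-|x_i|^2/2$. The function $\psi^*=\max_i\ell_i^*$ equals $\ell_i^*$ on $H_i$.

Let $X_i$ be the vertex set of $H_i$, let $X=\bigcup_iX_i$, and let $\bar x$ be the centroid of $X$. Define

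$$S(\psi)=\sum_i\big(\operatorname{avg}_{X_i}\psi-\psi(x_i)\big),\qquad T(\psi)=\operatorname{avg}_X\psi-\psi(\bar x).$$

Both vanish on affine functions and are nonnegative on convex ones. Also $S(\psi^*)=0<T(\psi^*)$.

Suppose that $\psi\in\mathcal P_N$ has $S(\psi)=0$. Then $\psi$ equals an affine function $\ell_i$ on each $H_i$. Across a shared edge, $\ell_i-\ell_j=c_{ij}(\ell_i^*-\ell_j^*)$ for some constant $c_{ij}$. Summing around a shared vertex shows that its three constants agree, since the three centres are not collinear. So all the $c_{ij}$ agree. Two of the $N+1$ functions $\ell_i$ coincide, so this common value is zero. Thus $\psi$ agrees on $X$ with one of its affine minorants, and $T(\psi)=0$.

Restrict $\mathcal P_N$ to the finite set $X\cup\{\bar x,x_1,\dots,x_{N+1}\}$. The result is closed, being a finite union of linear images of polyhedral cones. Any $\psi\in\mathcal P_N$ with $T(\psi)>0$ can be normalized, by subtracting an affine function and scaling, so that $\psi\ge0$, $\psi(\bar x)=0$ and $T(\psi)=1$. Its restriction then lies in a fixed bounded set. By compactness and the preceding paragraph, $S\ge cT$ on $\mathcal P_N$ for some $c>0$. Let $\nu$ represent $S-cT$. ∎

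### C.2 A density for which a slab is optimal

Write $y=(t,z)$ with $z\in\mathbb R^m$ and $m=d-1$. For $|z|<1$ and a small $\varepsilon\le1/4$, put

$$w=1-|z|^2,\qquad\chi=e^{-1/w},\qquad\delta=w^2/8,\qquad\eta=\varepsilon\delta^{m+2}.$$

Let $p$ be a smooth density supported on $[-1,1]$, positive on $(-1,1)$, with mass $\alpha$ on $(0,1)$. Define

$$f^+(t,z)=\frac{\chi(z)}{\eta(z)}\,p\Big(\frac t{\eta(z)}\Big),\qquad f_0(t,z)=f^+(t,z)+f^+(-10-t,z),$$

with $f^+=0$ for $|z|\ge1$. These functions are smooth and compactly supported. Let $R^0(g)=\int\rho(g)f_0$ and $g_0=\max(t,-10-t)$.

**Lemma 5.** *For small $\varepsilon$, every minimizer of $R^0$ over $\mathcal G$ equals $g_0$ on the support of $f_0$.*

*Proof.* Constants here do not depend on $\varepsilon$. Let $g$ be a minimizer and put $\psi(z)=g(0,z)$. Since $R^0(g)\le R^0(g_0)\le C\varepsilon$, we have $\int\chi|\psi|\le C\varepsilon$. As $\psi$ is 1-Lipschitz, $|\psi|\le1$ on the unit ball when $\varepsilon$ is small. The same holds for $g(-10,\cdot)$. Put $I=\int\chi\psi^2$.

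Let $(v,v')\in\mathbb R\times\mathbb R^m$ be a unit subgradient of $g$ at $(t,z)$, where $-\eta(z)\le t\le0$. Comparison with $g(-10,z)$ gives $v\ge-1/3$, so $1-v\le2|v'|^2$. If $v'\ne0$, let $z'=z+\delta v'/|v'|$. Since $g(t,z)\ge\psi(z)+t$,

$$\psi(z')\ge g(t,z)-vt+\delta|v'|\ge\psi(z)-2\eta|v'|^2+\delta|v'|\ge\psi(z)+\delta|v'|/2.$$

For convex $\psi$, the supremum of $|\psi|$ on a ball is at most $C$ times its mean on the concentric ball of twice the radius (Evans and Gariepy, 1992, §6.3, Theorem 1). On the ball of radius $2\delta(z)$ about $z$ we have $\chi\ge\chi(z)/3$. It follows that

$$1-v\le2|v'|^2\le C\delta(z)^{-m-2}I/\chi(z).$$

Now let $|t|\le\eta(z)$, and take the subgradient at $(\min(t,0),z)$. The subgradient inequality and the Lipschitz bound place $g(t,z)$ between $\psi(z)+t$ and $\psi(z)+vt$. Hence

$$|g(t,z)-t-\psi(z)|\le\eta(1-v)\le C\varepsilon I/\chi(z). \tag{21}$$

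The function $\Psi(x)=\int[\rho(t+x)-\rho(t)]p(t)\,dt$ satisfies $\Psi(0)=\Psi'(0)=0$ and $\Psi''(x)=p(-x)$. Therefore

$$c\min(x^2,|x|)\le\Psi(x)\le Cx^2. \tag{22}$$

By (21), (22) and $|\psi|\le1$,

$$\int[\rho(g)-\rho(t)]f^+\ge\int\chi\eta\,\Psi(\psi/\eta)-C\varepsilon I\ge(c-C\varepsilon)I.$$

The same bound holds for the reflected term of $f_0$. For small $\varepsilon$, minimality forces $I=0$ for both terms, and (21) finishes the proof. ∎

### C.3 The perturbation

Fix such an $\varepsilon$. Choose $a>0$ with $f^+>0$ on $D=\{|y|\le a\}$, and a closed ball $Q\subset\{t<0,\ |y|<a/4\}$. None of these depends on $N$.

Scale and translate the measure $\nu$ of Lemma 4, together with $\psi^*$, so that it lies in the interior of $Q$, in a plane parallel to the $(z_1,z_2)$-plane. This is where $d\ge3$ is used. Convolve it with a narrow smooth bump. We obtain a smooth function $\mu$ supported in $Q$ with two properties:

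- $\int g\mu\ge0$ whenever $g$ is a maximum of at most $N$ affine functions on $\mathbb R^d$. In particular, $\mu$ annihilates affine functions.
- $\int\psi^*\mu<0$, where $\psi^*=\max_i\ell_i^*$ is regarded as a function of $(z_1,z_2)$.

For small $s>0$ the function $f_s=f_0-s\mu$ is nonnegative. If $g<0$ on $Q$, its risk under $f_s$ is

$$R^s(g)=R^0(g)+s\alpha\int g\mu.$$

For small $x>0$ consider the polyhedral score

$$g^x=\max\Big\{-10-t,\ \max_i\frac{t+x\ell_i^*}{\sqrt{1+x^2|\nabla\ell_i^*|^2}}\Big\}.$$

It equals $t+x\psi^*+O(x^2)$ on the support of $f^+$, and $g_0$ on the rest of the support of $f_0$. By (22) and $\int\chi/\eta<\infty$, we have $R^0(g^x)=R^0(g_0)+O(x^2)$. Thus, for fixed $s$ and small $x$,

$$R^s(g^x)=R^0(g_0)+s\alpha x\int\psi^*\mu+O(x^2)<R^0(g_0).$$

By Lemmas 1(i) and 5, when $s$ is small every optimal score $g$ for $f_s$ satisfies $-a/2<g<0$ on $Q$. Since $R^0(g)\ge R^0(g_0)$, we conclude that

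$$-a/2<g<0\ \text{ on }Q,\qquad\int g\mu<0. \tag{23}$$

These conditions are open. Add a sufficiently small multiple of the standard Gaussian density to $f_s$, and normalize. By Lemma 1(i), (23) holds for every optimal score of the resulting density $f$. It also holds for every minimizer over $\mathcal G_k$ when $k$ is large.

The density $f$ is positive and smooth, and has Gaussian tails. Both perturbations can be made arbitrarily small, so $f$ satisfies (3) with constants $B,\beta$ determined by $f_0$ and $a$ alone.

By (23), such a score does not agree on $Q$ with a maximum of at most $N$ affine functions. Hence $R_N>R_\infty$, and for large $k$ more than $N$ cells of each minimizer over $\mathcal G_k$ meet $Q$. From a point $y\in C_j\cap Q$, moving a distance $|g(y)|<a/2$ along $u_j$ reaches facet $j$ inside $D$. So more than $N$ facets meet $D$. ∎
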